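\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Proper Validation of Ratio-based Conditional Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An estimate of the ratio-based conditional average treatment effect (CATE) is often validated by ranking patients on it and plotting the rate ratio in the top fraction $q$ against $q$. The score with the higher curve is preferred. We ask whether the true CATE would win this comparison, and show that it typically would not. If the CATE is continuously distributed and does not determine the baseline rate, some wrong ranking has a curve that is nowhere lower and somewhere higher. Moreover, the curve of a score, the curve of the truth, and the dependence between score and truth can be prescribed separately. In particular, a calibrated score that is independent of the true CATE can have the higher curve at every $q\in(0,1)$. We bound the distortion sharply when baseline rates vary by at most a given factor. We then classify the effect measures that admit any strictly proper validation curve: they are the difference and the ratios with a shifted origin. Only the difference permits the fraction of patients on the horizontal axis. For the ratio, the axes must count expected events. We give a doubly robust estimator of the area under the corrected curve for use with observational data.
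\end{abstract}

\section{Introduction}

Individual treatment effects are never observed, so a model for the conditional average treatment effect (CATE) has to be checked indirectly. A popular check sorts a validation sample by the fitted score and estimates the average treatment effect (ATE) in the top fraction $q$ of patients, for each $q$ \cite{zhao}. When effects are differences, the true CATE maximizes the resulting curve at every $q$. A criterion that the truth always maximizes is called \emph{proper}. Without this property, a larger validation sample may only make us more certain of the wrong model.

For counts such as relapses, effects are usually reported as ratios. Let $Y^{(0)},Y^{(1)}$ be the potential outcomes, $Z$ the covariates, and
\[
D(z)=\frac{\mu_1(z)}{\mu_0(z)},\qquad \mu_r(z)=\E(Y^{(r)}\mid Z=z).
\]
Yadlowsky, Pellegrini, Lionetto, Braune and Tian \cite{source} extended the validation curve to this setting. They proved that the rate ratio in $\{D\ge c\}$ is at least $c$ and increases with $c$. They used the curve of $D$ as the benchmark for estimated scores, and cautioned that for the odds ratio the best subgroup need not contain the patients with the best conditional effects.

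Monotonicity compares the subgroups selected by $D$ with one another. Choosing a model requires comparing them with the subgroups selected by other scores. In this paper, we study the second comparison. We show that the true ratio loses it in all but special populations, that the failure cannot be repaired by summarizing the curve differently, and that it can be repaired by changing the horizontal axis. The negative results concern population quantities, so they apply even to an infinitely large randomized trial.

\subsection{A motivating example}\label{sec:example}

Consider three equally large groups of patients with the following annual relapse rates.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
 & group 1 & group 2 & group 3\\ \hline
$\mu_0$ & 0.20 & 0.80 & 0.10\\
$\mu_1$ & 0.60 & 1.00 & 0.08\\
$D$ & 3.00 & 1.25 & 0.80\\ \hline
\end{tabular}
\end{center}
The true order is $1,2,3$, and its top two thirds have rate ratio $1.60/1.00=1.60$. The order $1,3,2$ promotes the only group whose effect points in the opposite direction, yet its top two thirds have rate ratio $0.68/0.30=2.27$. Group 3 fills the subgroup with patients while adding few relapses to dilute the effect in group 1.

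This raises three questions:
\begin{enumerate}
\item In which populations does a wrong ranking beat the true CATE?
\item How wrong can that ranking be, and would some other feature of the curve expose it?
\item Which validation curves are proper, and for which effect measures do they exist?
\end{enumerate}
Sections \ref{sec:dom}, \ref{sec:any} and \ref{sec:proper} answer them in turn.

\subsection{Related Approaches}

For differences, the curve of \cite{zhao} and the Qini curve are unified by the rank-weighted average treatment effects of \cite{rate}. For ratios, the curve of \cite{source} is implemented in the package \texttt{precmed} \cite{precmed}, which summarizes it by an area. Recently, Fuchs and Kreiss \cite{fuchs} used the area under the same curve, less the overall ratio, as a ``ratio Qini'' for comparing learners. Our results apply to these summaries.

Other criteria have been shown to be improper by counterexample. These include the concordance statistic for benefit \cite{xia} and uplift curves that do not adjust for the assignment probabilities \cite{renaudin}. The mechanism here is different. It is also distinct from non-collapsibility, since the ratio is collapsible, with weights proportional to the baseline rate \cite{colnet}. We know of no earlier study of the propriety of the ratio curve, or classification of proper curves across effect measures.

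The sufficiency of our correction is classical. It is the Neyman--Pearson lemma, in the form behind ordered Lorenz curves in insurance \cite{frees} and allocation by benefit-to-cost ratio \cite{costs}. That a ratio CATE compares treated events with control events is the basis of case-only analysis \cite{vittinghoff} and of the log-loss tuning in \cite{fuchs}. What we add is that such a correction is necessary. The geometry of that argument has relatives elsewhere. Convex level sets are necessary for elicitation \cite{gneiting}, and utility theory distinguishes straight indifference lines \cite{dekel} from concurrent ones \cite{chew}.

\section{Method}

A \emph{population} consists of a law for $Z$ and positive integrable functions $\mu_0,\mu_1$. For a subgroup $A$ of covariate values, let
\[
M_r(A)=\E\{\mu_r(Z);\,Z\in A\},\qquad \bar\mu_r=\E\,\mu_r(Z).
\]
Subgroups are identified up to null sets. Unless stated otherwise, a \emph{score} is a function $s$ such that $s(Z)$ has a continuous distribution. Ties can be broken by adding a random number to the covariates. Let $A_s(q)$ be the fraction $q$ of patients with the highest scores. The validation curve of \cite{source} is
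\[
V_s(q)=\frac{M_1\{A_s(q)\}}{M_0\{A_s(q)\}},\qquad 0<q\le1 .
\]

\subsection{Baseline effect on validating the CATE}\label{sec:dom}

The rate ratio in $A$ exceeds a number $\ell$ exactly when
\begin{equation}\label{eq:lin}
\E\{\mu_0(D-\ell);\,A\}>0 .
\end{equation}
This is the usual linearization of a ratio \cite{dinkelbach}. It shows that a subgroup with rate ratio $\ell$ is the best of its size exactly when it collects the largest values of $\mu_0(D-\ell)$. Patients near the boundary of $\{D>c\}$ have $D<\ell$, so among them the curve favors a low baseline rate.

Because $\ell$ changes with $q$, it is not immediate that a single ranking can gain at some $q$ without losing at any other. The next theorem shows that this is governed by the function
\[
J(z)=\mu_0(z)\,\Pi\{D(z)\},\qquad\text{where}\quad \Pi(c)=\E\{\mu_1(Z)-c\mu_0(Z)\}_+ .
\]

\begin{theorem}\label{thm:dom}
Let $D(Z)$ have a continuous distribution, and let $Z'$ be an independent copy of $Z$.
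\begin{enumerate}
\item[(a)] Suppose that $P\{D(Z)>D(Z'),\ J(Z)>J(Z')\}>0$. Then some score $s$ has $V_s\ge V_D$ on $(0,1]$, with strict inequality on an interval. The hypothesis holds whenever $\mu_0(Z)$ is not almost surely a function of $D(Z)$.
\item[(b)] Suppose that, for some $\eta>0$, we have $J(Z')\ge J(Z)e^{\eta\{D(Z)-D(Z')\}}$ almost surely on $\{D(Z)>D(Z')\}$. Then $V_s\ge V_D$ on $(0,1]$ implies $A_s(q)=A_D(q)$ for every $q$.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:dom} for the proof, which needs no smoothness or bounds on the rates. The two parts meet: the hypothesis of (a) is exactly the failure of the hypothesis of (b) with $\eta=0$.

Under the log-linear models of \cite{source}, with covariates that have a density, part (a) applies whenever the slope vectors of $\log\mu_0$ and $\log D$ are linearly independent. The true CATE then fails to maximize any finite area under $V_s$ or $\log V_s$ taken with a positive weight function.

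\subsection{What the curve reveals about a score}\label{sec:any}

One might hope that a score with a high curve must at least be well correlated with $D$, or that a wrong score would reveal itself through a non-monotone curve or poor calibration. There are three evident constraints on the two curves: $V_D$ decreases, $V_s(1)=V_D(1)$, and $V_s$ stays below $V_D(0+)=\operatorname{ess\,sup}D$. Up to regularity conditions, there are no others, even if the joint law of the true and estimated ranks is fixed in advance.

\begin{theorem}\label{thm:any}
Let $V,W$ be positive, continuously differentiable functions on $[0,1]$ with
\[
V'<0,\qquad W(1)=V(1),\qquad W(q)<V(0)\ \text{ for } q>0 .
\]
Let $\gamma$ be any positive continuous density on $[0,1]^2$ with uniform marginals. There is a population in which $Z=(U_1,U_2)$ has density $\gamma$, the CATE $D$ is a strictly decreasing function of $U_1$, and every strictly decreasing function $s$ of $U_2$ satisfies
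\[
V_D=V,\qquad V_s=W .
\]
If $W(0)<V(0)$, the rates $\mu_0,\mu_1$ can be taken bounded away from zero and infinity. If $W$ is twice continuously differentiable with $W'<0$, the score can also be taken to be calibrated, meaning that $\E\{Y^{(1)}\mid s(Z)\}=s(Z)\,\E\{Y^{(0)}\mid s(Z)\}$.
\end{theorem}

See Appendix \ref{app:any} for the construction. As an example, take $\gamma\equiv1$, $V(q)=2-q$ and $W(q)=2-q+q(1-q)/2$. The score is then independent of the true CATE. It is nevertheless calibrated, its curve is monotone, and that curve lies strictly above the true one on all of $(0,1)$. Subtracting $\epsilon(1-q)$ from $W$ gives the same conclusion on $(2\epsilon,1)$ with bounded rates, which can be rescaled to be probabilities of a binary outcome.

Theorem \ref{thm:any} also rules out replacing the area by a slope or any other measure of shape.

\begin{corollary}
Let $\Psi$ be any real-valued function of curves such that $\Psi(V_D)\ge\Psi(V_s)$ for all populations and scores. Then, on positive continuously differentiable curves with $V'<0$, the value $\Psi(V)$ depends only on $V(0)$ and $V(1)$.
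\end{corollary}

\begin{proof}
If $V$ and $W$ are two such curves with the same endpoints, apply Theorem \ref{thm:any} to $(V,W)$ and to $(W,V)$.
\end{proof}

The construction may use widely varying baseline rates. When the variation is limited, the worst distortion is an explicit shift of the horizontal axis. For $\kappa\ge1$, let
\[
\phi_\kappa(q)=\max\{q/\kappa,\ 1-\kappa(1-q)\}.
\]

\begin{theorem}\label{thm:kappa}
If $D(Z)$ has a continuous distribution and $\sup\mu_0\le\kappa\inf\mu_0$, then every score satisfies $V_s(q)\le V_D\{\phi_\kappa(q)\}$ for all $q$. For each $\kappa>1$, there is a sequence of such populations and scores along which
\[
V_s\ge V_D \text{ on }(0,1],\qquad \frac{V_s(q)}{V_D\{\phi_\kappa(q)\}}\to1\ \text{ for every } q,
\]
and Kendall's rank correlation between $s(Z)$ and $D(Z)$ tends to $-1$.
\end{theorem}

See Appendix \ref{app:kappa} for the proof. Thus the curve is proper when the baseline rate is constant, but any variation at all leaves room for an almost reversed ranking to win.

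\subsection{Proper validation}\label{sec:proper}

\subsubsection{The Event-indexed Curve}

Suppose that $\{D>c\}\subseteq A^*\subseteq\{D\ge c\}$, and that another subgroup $A$ has $M_0(A)=M_0(A^*)$. Then
\begin{equation}\label{eq:np}
M_1(A^*)-M_1(A)=\E\{\mu_0(D-c)(1_{A^*}-1_A)\}=\E\{\mu_0|D-c|;\,A\triangle A^*\}\ge0 .
\end{equation}
The truth therefore wins among subgroups with equally many expected events under control. Define the \emph{event-indexed curve} by
\[
\widetilde V_s(x)=V_s(q)\quad\text{at}\quad x=M_0\{A_s(q)\}/\bar\mu_0 .
\]
It displays the same subgroups and rate ratios as before, at different horizontal positions. By \eqref{eq:np}, $\widetilde V_s\le\widetilde V_D$ everywhere. A natural summary is the Gini-type area
\[
\Theta(s)=2\int_0^1x\Big\{\frac{\widetilde V_s(x)}{\widetilde V_s(1)}-1\Big\}dx
=\frac{\E[\mu_1(Z)\mu_0(Z')\sgn\{s(Z)-s(Z')\}]}{\bar\mu_0\bar\mu_1}.
\]
The second equality holds because $x\widetilde V_s(x)/\widetilde V_s(1)=M_1\{A_s(q)\}/\bar\mu_1$. Let primes denote evaluation at $Z'$. Symmetrizing in $(Z,Z')$ gives
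\begin{equation}\label{eq:regret}
\Theta(D)-\Theta(s)=\frac{\E\{\mu_0\mu_0'\,|D-D'|;\ (D-D')(s-s')<0\}}{\bar\mu_0\bar\mu_1},
\end{equation}
so every misordered pair is penalized. In Section \ref{sec:example}, the true order has $\Theta=0.195$ and the wrong order has $\Theta=0.156$.

\subsubsection{Classification of Proper Curves}

We now allow arbitrary axes and arbitrary effect measures. Let $I$ be the open interval of possible means, such as $(0,\infty)$ for counts or $(0,1)$ for binary outcomes. In this subsection, $\mu_0$ and $\mu_1$ take values in $I$. An \emph{effect measure} is a continuous function $g(m_0,m_1)$ on $I^2$ that is strictly increasing in $m_1$ and constant on the diagonal. Its CATE is $D_g=g(\mu_0,\mu_1)$, which may have ties.

A subgroup with $0<P(A)<1$ has totals $v(A)=(P(A),M_0(A),M_1(A))$ and ATE $g\{M_0(A)/P(A),M_1(A)/P(A)\}$. Let $T=(1,\bar\mu_0,\bar\mu_1)$ be the totals of the whole population. A \emph{display} plots the subgroup at a point
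\[
\big(x\{v(A),T\},\ y\{v(A),T\}\big),
\]
where $x$ is continuous in $v$ and $y$ is arbitrary. This covers all the curves mentioned so far. For binary outcomes, $v(A)$ and $T$ determine the outcome distribution in each arm, both inside and outside $A$.

Call $A$ \emph{correct} if $\{D_g>c\}\subseteq A\subseteq\{D_g\ge c\}$ for some $c$. A display is \emph{strictly proper} for $g$ if the following holds in every population: whenever $A^*$ is correct and $A$ has the same horizontal coordinate, the vertical coordinate of $A$ is at most that of $A^*$, with equality only if $A$ is correct.

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] An effect measure $g$ has a strictly proper display if and only if it is a strictly increasing function of
\[
\frac{m_1-m_0}{a+bm_0}
\]
for some constants $a,b$ such that $a+bm>0$ on $I$.
\item[(b)] Take any strictly proper display for such a $g$ whose horizontal coordinate strictly increases when patients are added to the subgroup. On subgroups whose ATE exceeds that of their complement, both coordinates depend on $A$ only through
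\[
aP(A)+bM_0(A)\qquad\text{and}\qquad M_1(A)-M_0(A).
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{app:class} for the proof. For counts, part (a) leaves only the difference and the ratios $(m_1+k)/(m_0+k)$ with $k\ge0$. By part (b), the horizontal axis can be the fraction of patients only if $b=0$, which is the difference. For the ratio we have $a=0$, so both axes must be functions of the expected event counts $M_0(A)$ and $M_1(A)$.

\begin{remark}
For binary outcomes, the family in (a) contains the risk ratio and the survival ratio, but not the odds ratio. It also excludes the switch relative risk \cite{huitfeldt}, which uses the risk ratio on one side of the diagonal and the survival ratio on the other. That measure has straight level sets, so pooling two groups always gives an effect between theirs. This property is therefore not sufficient for a strictly proper display.
\end{remark}

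\begin{remark}\label{rem:table}
Criteria that combine several subgroups must also ignore their sizes. For count outcomes, summarize a score with $K$ values by the sizes $p_k$ and event totals $e_k=(e_{0k},e_{1k})$ of its ordered strata. Let $\Psi(p,e)$ be continuous, and suppose that $D$ maximizes it whenever $D$ has $K$ values. Then $\Psi(p,e)$ does not depend on $p$ when $e_{1k}/e_{0k}$ is strictly decreasing in $k$.

To see this, take any two positive size vectors $p,p'$. Give cell $(j,k)$ probability $p_jp_k'$ and event totals $\{(1-\epsilon)1(j=k)+\epsilon/K\}e_j$. Then $D$ depends only on $j$ and has summary $(p,e)$. The summary of the score $-k$ tends to $(p',e)$ as $\epsilon\to0$. Hence $\Psi(p,e)\ge\Psi(p',e)$, and equality follows by symmetry.
\end{remark}

\subsubsection{Estimation Using Observational Data}

Let $(Y_i,R_i,Z_i)$, $i=1,\dots,n$, be an i.i.d.\ validation sample, where $R$ is the treatment and $Y=Y^{(R)}$. Write $\pi_r(z)=P(R=r\mid Z=z)$. With the usual augmented outcomes \cite{dml}
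\[
\widehat\Gamma_{ri}=\widehat\mu_r(Z_i)+\frac{1(R_i=r)}{\widehat\pi_r(Z_i)}\{Y_i-\widehat\mu_r(Z_i)\},
\]
we estimate $M_r(A)$ by $n^{-1}\sum_i\widehat\Gamma_{ri}1(Z_i\in A)$. These are the quantities needed for the original curve, so the correction requires no further modeling. The area is estimated by
\[
\widehat\Theta(s)=\frac{\sum_{i\ne j}\widehat\Gamma_{1i}\widehat\Gamma_{0j}\sgn\{s(Z_i)-s(Z_j)\}}{\sum_i\widehat\Gamma_{1i}\sum_j\widehat\Gamma_{0j}} .
\]

\begin{assume}\label{as:est}
(a) $(Y^{(0)},Y^{(1)})$ is independent of $R$ given $Z$. (b) The score is fixed, and $\widehat\mu_r,\widehat\pi_r$ are fitted on an independent training sample. (c) For constants $\epsilon>0$ and $C<\infty$, we have $\pi_r\ge\epsilon$, $\widehat\pi_r\ge\epsilon$, $|\widehat\mu_r|\le C$ and $\E(Y^2\mid Z,R)\le C$.
\end{assume}

Let $e_\mu=\max_r\|\widehat\mu_r-\mu_r\|_{P,2}$ and $e_\pi=\max_r\|\widehat\pi_r-\pi_r\|_{P,2}$. Let $\Gamma_r$ be the augmented outcome formed with the true functions, and let $F_r(t)=M_r(\{s\le t\})/\bar\mu_r$.

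\begin{theorem}\label{thm:est}
Under Assumption \ref{as:est}, $\widehat\Theta(s)-\Theta(s)=O_P(n^{-1/2}+e_\mu e_\pi)$. If also $e_\mu+e_\pi=o_P(1)$ and $e_\mu e_\pi=o_P(n^{-1/2})$, then $\widehat\Theta(s)-\Theta(s)=n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$, where
\[
\psi=\frac{\Gamma_1}{\bar\mu_1}\big[2F_0\{s(Z)\}-1-\Theta(s)\big]+\frac{\Gamma_0}{\bar\mu_0}\big[1-2F_1\{s(Z)\}-\Theta(s)\big].
\]
\end{theorem}

The proof in Appendix \ref{app:est} follows standard lines. To compare two scores on the same sample, subtract their influence functions $\psi$.

\section{Numerical Illustration}

The failure is visible in a correctly specified Poisson model, even among linear scores. Let $Z$ be standard multivariate normal, with $\mu_0(z)\propto\exp(\beta^\top z)$ and $D(z)\propto\exp(\delta^\top z)$, where $\beta$ and $\delta$ are linearly independent. For $s(z)=u^\top z$ with $\|u\|=1$, exponential tilting gives
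\begin{equation}\label{eq:gauss}
\frac{V_s(q)}{V_s(1)}=\frac{\Phi(z_q+u^\top\beta+u^\top\delta)}{\Phi(z_q+u^\top\beta)},\qquad
\Theta(s)=2\Phi\Big(\frac{u^\top\delta}{\sqrt2}\Big)-1,
\end{equation}
where $z_q=\Phi^{-1}(q)$. Here $\Theta$ orders the scores exactly by their correlation with $\log D$, whatever the baseline. Table \ref{tab} shows that the original curve does not. The second and third scores are equally correlated with the truth, but one beats it and the other falls far below it.

\begin{table}[ht]
\centering
\caption{Values of \eqref{eq:gauss} for $\delta=(0.3,0)^\top$ and $\beta=(0,1)^\top$, at $z_q=-1,0,1$.}\label{tab}
\begin{tabular}{lccccc}
\hline\hline
 & correlation & \multicolumn{3}{c}{$V_s(q)/V_s(1)$} & \\ \cline{3-5}
score & with $\log D$ & $q=0.16$ & $q=0.50$ & $q=0.84$ & $\Theta(s)$\\ \hline
$z_1$ (truth) & 1.0 & 1.53 & 1.24 & 1.07 & 0.168\\
$0.8z_1-0.6z_2$ & 0.8 & 1.59 & 1.31 & 1.13 & 0.135\\
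$0.8z_1+0.6z_2$ & 0.8 & 1.27 & 1.10 & 1.02 & 0.135\\
$0.6z_1-0.8z_2$ & 0.6 & 1.46 & 1.26 & 1.12 & 0.101\\ \hline
\end{tabular}
\end{table}

The winning linear score has a simple limit when the baseline is strongly prognostic. Fix $q\in(0,1)$, write $\beta=\rho e$ with $\|e\|=1$, and let $\rho\to\infty$. Since $(\log\Phi)'(t)-(-t)_+$ is bounded,
\[
\rho^{-1}\log\{V_s(q)/V_s(1)\}\to(u^\top\delta)(-u^\top e)_+
\]
uniformly in $u$. The limit is uniquely maximized at $u\propto\delta/\|\delta\|-e$. So the direction selected by the curve converges to the bisector of $\delta$ and $-\beta$, which weights low baseline risk as heavily as the treatment effect.

\section{Discussion}

Our results do not conflict with the theorems of \cite{source}, and we have not reanalyzed the registry studied there. The patient-indexed curve correctly describes the subgroups it displays. It is also a valid check for the presence of heterogeneity, because a constant $D$ makes every curve flat. It should not, however, be used to decide which score is closer to the ratio-based CATE, and the curve of the true CATE is not an upper benchmark. The risk is greatest when a flexible learner is tuned on the curve, since the baseline rate is often much easier to learn than the treatment effect.

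The event-indexed curve guarantees that the truth wins. When all the candidates are wrong, \eqref{eq:regret} shows that it compares them with more weight on patients who have more events. Theorem \ref{thm:class} and Remark \ref{rem:table} show that this weighting is inherent in validating a ratio through subgroup averages. An investigator who can treat only a fixed fraction of patients, and wants to prevent the most events, should rank and validate on the difference scale instead.

\begin{thebibliography}{99}\small
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
\bibitem{chew} S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. \emph{Econometrica}, 51:1065--1092, 1983.
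\bibitem{colnet} B. Colnet, J. Josse, G. Varoquaux and E. Scornet. Risk ratio, odds ratio, risk difference\dots\ Which causal measure is easier to generalize? arXiv:2303.16008.
\bibitem{dekel} E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \emph{J. Econom. Theory}, 40:304--318, 1986.
\bibitem{dinkelbach} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Sci.}, 13:492--498, 1967.
\bibitem{frees} E. W. Frees, G. Meyers and A. D. Cummings. Summarizing insurance scores using a Gini index. \emph{J. Amer. Statist. Assoc.}, 106:1085--1098, 2011.
\bibitem{fuchs} M. Fuchs and D. Kreiss. Beyond differences: estimating and tuning ratio-based treatment effects. arXiv:2605.26288, 2026.
\bibitem{gneiting} T. Gneiting. Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.}, 106:746--762, 2011.
\bibitem{huitfeldt} A. Huitfeldt et al. Shall we count the living or the dead? arXiv:2106.06316.
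\bibitem{costs} G. Kalashnov, E. Munro, H. Sun, S. Du and S. Wager. Treatment allocation under uncertain costs. arXiv:2103.11066.
\bibitem{renaudin} C. Renaudin and M. Martin. About evaluation metrics for contextual uplift modeling. arXiv:2107.00537.
\bibitem{precmed} L. Tian, X. Jiang and G. Simoneau. \texttt{precmed}: Precision Medicine. R package version 1.1.0, 2024.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vittinghoff} E. Vittinghoff and D. C. Bauer. Case-only analysis of treatment--covariate interactions in clinical trials. \emph{Biometrics}, 62:769--776, 2006.
\bibitem{xia} Y. Xia, P. Gustafson and M. Sadatsafavi. Methodological concerns about ``concordance-statistic for benefit'' as a measure of discrimination in treatment benefit prediction. arXiv:2208.13553.
\bibitem{rate} S. Yadlowsky, S. Fleming, N. Shah, E. Brunskill and S. Wager. Evaluating treatment prioritization rules via rank-weighted average treatment effects. \emph{J. Amer. Statist. Assoc.}, 2025. arXiv:2111.07966.
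\bibitem{source} S. Yadlowsky, F. Pellegrini, F. Lionetto, S. Braune and L. Tian. Estimation and validation of ratio-based conditional average treatment effects using observational data. \emph{J. Amer. Statist. Assoc.}, 116:335--352, 2021. arXiv:1912.06977.
\bibitem{zhao} L. Zhao, L. Tian, T. Cai, B. Claggett and L. J. Wei. Effectively selecting a target population for a future comparative study. \emph{J. Amer. Statist. Assoc.}, 108:527--539, 2013.
\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem \ref{thm:dom}}\label{app:dom}

Let $N(c)=M_0(\{D>c\})$. For $c<\operatorname{ess\,sup}D$, both $N(c)$ and $\Pi(c)$ are positive, and the rate ratio in $\{D>c\}$ is $\lambda(c)=c+\Pi(c)/N(c)$. This function is continuous and nondecreasing. Also $D(Z)<\operatorname{ess\,sup}D$ almost surely. Let $c_q$ be the smallest $c\ge0$ with $P(D>c)=q$, so that $V_D(q)=\lambda(c_q)$.

Since $N(c)\{\lambda(c)-d\}=\E\{\mu_0(D-d);D>c\}$, we have, for every $d$,
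\begin{equation}\label{eq:tangent}
0\le\Pi(d)-N(c)\{\lambda(c)-d\}\le|d-c|\,|N(d)-N(c)| .
\end{equation}

\paragraph{Part (a), step 1: improving pairs exist.}
Call two values $(m,d)$ and $(m',d')$ of $(\mu_0,D)$ an \emph{improving pair} if $d>d'$ and
\begin{equation}\label{eq:improve}
m'\{\lambda(d')-d'\}<m\{\lambda(d')-d\}.
\end{equation}
Suppose that improving pairs have probability zero. Draw an i.i.d.\ sequence $Z_1,Z_2,\dots$. Almost surely it contains no improving pair, and the empirical distribution function of $D$ converges uniformly.

Fix such a realization with $D(Z_1)>D(Z_2)$. Among the first $n$ points, list those whose CATE lies in $[D(Z_2),D(Z_1)]$ as $(m_0,d_0),\dots,(m_k,d_k)$, with $d_0<\dots<d_k$. Multiply the negation of \eqref{eq:improve} by $N(d_i)$, and use \eqref{eq:tangent} and $\Pi(d_{i+1})\ge\Pi(d_k)$. This gives
\[
m_i\Pi(d_i)\ge m_{i+1}N(d_i)\{\lambda(d_i)-d_{i+1}\}\ge(1-\varepsilon_i)\,m_{i+1}\Pi(d_{i+1}),
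\]
where $\varepsilon_i=(d_{i+1}-d_i)\{N(d_i)-N(d_{i+1})\}/\Pi(d_k)$.

As $n\to\infty$, the endpoints $d_0,d_k$ stay fixed and $\max_iP(d_i<D\le d_{i+1})\to0$. Since $\mu_0$ is integrable, $\max_i\{N(d_i)-N(d_{i+1})\}\to0$, and hence $\sum_i\varepsilon_i\to0$. Chaining the inequalities yields $J(Z_2)\ge J(Z_1)$. This contradicts the hypothesis of (a).

\paragraph{Step 2: exchanging two blocks.}
By step 1, the support of $(\mu_0,D)$ contains an improving pair with $m,m'>0$. The left side of \eqref{eq:improve} is positive and $d>d'$, so $m'<m$. Choose neighborhoods $O$ of $(m,d)$ and $O'$ of $(m',d')$, and let $\ell_0$ be the infimum of $\lambda$ over the CATE values in $O'$. By continuity, we can make them so small that any patients $z,z'$ with values in $O,O'$ satisfy $D(z)>D(z')$, $\mu_0(z)>\mu_0(z')$ and
\begin{equation}\label{eq:swap}
\mu_0(z')\{D(z')-\ell\}>\mu_0(z)\{D(z)-\ell\}
\end{equation}
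at $\ell=\ell_0$. Because $\mu_0(z)>\mu_0(z')$, inequality \eqref{eq:swap} then holds for all $\ell\ge\ell_0$.

The law of $Z$ has no atoms, so we can choose subgroups $B,B'$ of equal positive probability with values in $O,O'$. Let $U(z)=P\{D(Z)>D(z)\}$ be the true rank, which is uniformly distributed. Let $G_B,G_{B'}$ be its conditional distribution functions on $B,B'$, which are continuous. Define
\[
\widetilde U=G_{B'}^{-1}\{G_B(U)\}\ \text{on }B,\qquad \widetilde U=G_B^{-1}\{G_{B'}(U)\}\ \text{on }B',\qquad\widetilde U=U\ \text{elsewhere}.
\]
Then $\widetilde U$ is uniform. Put $s=-\widetilde U$.

The subgroup $A_s(q)$ is obtained from $A_D(q)$ by removing part of $B$ and adding part of $B'$, each part having probability $P(B)\{G_B(q)-G_{B'}(q)\}$. If this is zero, the curves agree at $q$. If it is positive, then $G_{B'}(q)<1$, so $c_q$ exceeds the CATE of some members of $B'$ and $V_D(q)\ge\ell_0$. Now \eqref{eq:lin} and \eqref{eq:swap} with $\ell=V_D(q)$ give $V_s(q)>V_D(q)$. This happens on an interval, because $G_B-G_{B'}$ is continuous and attains the value 1.

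\paragraph{Step 3: the sufficient condition.}
Suppose that the probability in (a) is zero. For each $t$, the CATEs in $\{J>t\}$ then lie almost surely below those in $\{J\le t\}$. Since $D$ has no atoms, $\{J>t\}$ agrees almost surely with $\{D<c\}$ for some $c\in[0,\infty]$. Thus $J$, and hence $\mu_0=J/\Pi(D)$, is almost surely a function of $D$.

\paragraph{Part (b).}
Assume $V_s\ge V_D$. Let $q_1$ be the infimum of those $q$ for which $A_s=A_D$ on $[q,1]$, and suppose that $q_1>0$. By continuity of measure, $A_s(q_1)=A_D(q_1)$. For all $q<q_1$ close enough to $q_1$, the threshold $c=c_q$ satisfies
\[
N(c_{q_1})-N(c)\le\eta\,\Pi(c),
\]
because the left side tends to zero and $\Pi(c)\ge\Pi(c_{q_1/2})>0$.

Fix such a $q$ and put $h=N(c)\mu_0\{\lambda(c)-D\}$. By \eqref{eq:tangent}, $h\le J$. For $z'\in A_D(q_1)\setminus A_D(q)$, write $d'=D(z')$ and $X=N(c)\{\lambda(c)-d'\}\ge\Pi(c)$. Then \eqref{eq:tangent} also gives
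\[
\Pi(d')\le X+(c-d')\eta\,\Pi(c)\le Xe^{\eta(c-d')} .
\]
Therefore, for almost every such $z'$ and almost every $z\in A_D(q)$,
\[
h(z')\ge J(z')e^{-\eta(c-d')}\ge J(z)e^{\eta\{D(z)-c\}}>h(z).
\]
Now $A_s(q)\subseteq A_D(q_1)$. If $A_s(q)\ne A_D(q)$, it follows that $\E\{h;A_s(q)\}>\E\{h;A_D(q)\}=0$, which means $V_s(q)<V_D(q)$. So the subgroups agree for all $q$ slightly below $q_1$, contradicting its definition. \qed

\section{Appendix: Proof of Theorem \ref{thm:any}}\label{app:any}

We first specify the joint law of the CATE and the score among control events. We then define the baseline rate as the density of that law with respect to the law among patients.

\paragraph{The law among events.}
Put $a=\frac12\min W$ and $b=V(0)$. Choose a continuous function $\rho$ on $(0,1]$ with $0<\rho(t)\le t$ and
\[
d(t):=W(t)+\rho(t)W'(t)\in(a,b).
\]
One choice is $\rho=\min\{t,(W-a)/K,(b-W)/K\}$ with $K>\max|W'|$. Let $x(t)=\exp\{-\int_t^1\rho(u)^{-1}du\}$. Then $x$ increases from $0$ to $1$, and $(xW)'=x'd$.

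Let $k(\cdot\mid t)$ be the density on $(a,b)$ that is proportional to $e^{\theta y}$, with $\theta$ chosen so that its mean is $d(t)$. Set
\[
f(y)=\int_0^1k(y\mid t)x'(t)\,dt,\qquad \lambda(c)=\frac{\int_c^byf(y)\,dy}{\int_c^bf(y)\,dy}.
\]
A monotone density on $(a,b)$ is at most $\max\{(y-a)^{-1},(b-y)^{-1}\}$ at $y$. By dominated convergence, $f$ is a positive continuous density on $(a,b)$. Consequently
\begin{equation}\label{eq:lambda}
\lambda'(c)=\frac{f(c)\{\lambda(c)-c\}}{\int_c^bf(y)\,dy}>0 .
\end{equation}
Moreover, $\lambda(a)=\int_0^1(xW)'=V(1)$ and $\lambda(b-)=b=V(0)$. Hence $\Delta=\lambda^{-1}\circ V$ maps $(0,1)$ onto $(a,b)$ and has a continuous negative derivative.

\paragraph{The population.}
Let $Z$ have density $\gamma$, and define
\[
\mu_0(u,t)=\frac{x'(t)\,k\{\Delta(u)\mid t\}\,|\Delta'(u)|}{\gamma(u,t)},\qquad\mu_1(u,t)=\Delta(u)\mu_0(u,t).
\]
The outcomes may be taken Poisson with these means. Then $D=\Delta(U_1)$. The substitution $y=\Delta(u)$ gives
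\[
M_r(\{U_1\le q\})=\int_{\Delta(q)}^by^rf(y)\,dy,\qquad \E(\mu_r\mid U_2=t)=x'(t)\,d(t)^r,\qquad r=0,1 .
\]
The first identity yields $V_D(q)=\lambda\{\Delta(q)\}=V(q)$. The second yields $V_s(q)=x(q)^{-1}\int_0^q(xW)'=W(q)$.

\paragraph{Boundedness and calibration.}
In either of the two special cases, we may take $\rho(t)=t/(1+Kt)$ with $K$ large. Then $\rho\le1/K$, $\rho'>0$ and $x(t)=te^{-K(1-t)}$.

If $W(0)<V(0)$, then $d$ stays in a compact subset of $(a,b)$. So $k$, $f$ and $x'$ are bounded away from zero and infinity. Both $\lambda(c)-c$ and $\int_c^bf$ are then of exact order $b-c$. By \eqref{eq:lambda}, the same two-sided bounds hold for $\lambda'$, and hence for $|\Delta'|$, $\mu_0$ and $\mu_1$.

If $W$ is twice continuously differentiable with $W'<0$, then $d'=(1+\rho')W'+\rho W''<0$ for large $K$. The score $s=d(U_2)$ is therefore strictly decreasing in $U_2$, and the second identity above shows that it is calibrated. \qed

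\section{Appendix: Proof of Theorem \ref{thm:kappa}}\label{app:kappa}

Choose $q'$ with $M_0\{A_D(q')\}=M_0\{A_s(q)\}$. By \eqref{eq:np}, $V_s(q)\le V_D(q')$. Comparing the expected events inside the two subgroups gives $q\le\kappa q'$. Comparing those outside gives $1-q'\le\kappa(1-q)$. So $q'\ge\phi_\kappa(q)$, and the bound follows because $V_D$ is nonincreasing.

For sharpness, let $Z$ be uniform on $(0,1)$ and put $p=1/(1+\kappa)$. Let $\mu_0=\kappa$ on $(0,p)$ and $\mu_0=1$ elsewhere. For $0<\epsilon<p/2$, define
\[
D(z)=\epsilon(2-z)+\frac{1(z\le\epsilon)}{\kappa\epsilon},\qquad
s(z)=\begin{cases}2-z,&z\le\epsilon,\\ z,&z>\epsilon.\end{cases}
\]
Kendall's correlation is $1-2(1-\epsilon)^2$, which tends to $-1$ as $\epsilon\to0$. Write $x(q)=\int_0^q\mu_0$. For fixed $q$, we have $V_D(q)\to1/x(q)$ and $V_s(q)\to1/\int_{1-q}^1\mu_0$. Checking the cases $q\le1-p$ and $q>1-p$ shows that $\int_{1-q}^1\mu_0=x\{\phi_\kappa(q)\}$. This proves the stated limit.

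It remains to show that $V_s\ge V_D$. The curves agree for $q\le\epsilon$ and for $q=1$. For other $q$, put $r=\min(q-\epsilon,1-q)<1/2$. Passing from $A_D(q)$ to $A_s(q)$ replaces $(\epsilon,\epsilon+r)$ by $(1-r,1)$. This lowers $M_1$ by at most $2\kappa\epsilon r$, and lowers $M_0$ by $(\kappa-1)\min(r,p-\epsilon)\ge(\kappa-1)pr$. Since $V_D(q)\ge1/\kappa$, \eqref{eq:lin} gives $V_s(q)>V_D(q)$ once $2\kappa^2\epsilon<(\kappa-1)p$. \qed

\section{Appendix: Proof of Theorem \ref{thm:class}}\label{app:class}

For sufficiency in (a), take $x=aP(A)+bM_0(A)$, and let $y$ be the ATE in $A$. Then $y$ is a strictly increasing function of $\{M_1(A)-M_0(A)\}/x$. Strict propriety follows from \eqref{eq:np}, with $a+b\mu_0$ in place of $\mu_0$ and $\mu_1-\mu_0$ in place of $\mu_1$.

For the remaining claims, fix a strictly proper display. Let
\[
\mathcal C=\{p(1,m_0,m_1):p>0,\ m_0,m_1\in I\},
\]
an open convex cone, and regard $g$ as a function on $\mathcal C$ that is constant along rays. Any finite list of vectors in $\mathcal C$ whose first coordinates sum to one is the list of totals of the homogeneous strata of some population. We include a uniform covariate, so that any fraction of a stratum is a subgroup. We suppress the argument $T$ of $x$ and $y$.

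Say that $(v,T)$ \emph{brackets} a level $c$ if $v,T-v\in\mathcal C$ and $g(T-v)<c<g(v)$. The range of $g$ is an open interval, so any finitely many levels in it are bracketed by a common pair. Let $L_c$ be the linear span of $\{u\in\mathcal C:g(u)=c\}$. If $g(m_0,m_1)=c$, the intermediate value theorem shows that the level set has a point above every abscissa near $m_0$. Thus $\dim L_c\ge2$.

\paragraph{Step 1: level sets are straight.}
Let $(v,T)$ bracket $c$. Choose a basis $u_1,\dots,u_k$ of $L_c$ from the level set, and put $u=\sum_iu_i$. For small $\epsilon>0$, form the population with strata
\begin{equation}\label{eq:strata}
v-\epsilon u,\qquad2\epsilon u_1,\ \dots,\ 2\epsilon u_k,\qquad T-v-\epsilon u .
\end{equation}
The CATE is above $c$ in the first stratum, equal to $c$ in the middle strata, and below $c$ in the last. The first stratum together with half of each middle stratum is a correct subgroup with totals $v$.

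For small $t\ge0$ and small real $\alpha_i$, take instead the fraction $1-t$ of the first stratum, and the part of the $i$th middle stratum with totals $\{(1-t)\epsilon+\alpha_i\}u_i$. This subgroup has totals
\begin{equation}\label{eq:totals}
(1-t)v+\sum_i\alpha_iu_i,
\end{equation}
and it is correct if and only if $t=0$.

If $k=3$, we can take $t>0$ and $\sum_i\alpha_iu_i=tv$. An incorrect subgroup is then plotted at the same point as a correct one, which is a contradiction. So $L_c$ is a plane, and the level set in $I^2$ lies in a non-vertical chord. The level set is closed in that chord, and it is open in it by the intermediate value argument above. It is therefore the whole chord:
\begin{equation}\label{eq:chord}
L_c\cap\mathcal C=\{u\in\mathcal C:g(u)=c\}.
\end{equation}

\paragraph{Step 2: a local equivalence.}
Let $(v,T)$ bracket $c$. We claim that for all $v',v''$ close enough to $v$ with $x(v')=x(v'')$,
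\begin{equation}\label{eq:local}
y(v')=y(v'')\iff v'-v''\in L_c .
\end{equation}
By \eqref{eq:chord}, $v\notin L_c$. We can thus write $v''=(1-t)v'+\alpha_1u_1+\alpha_2u_2$, with $t,\alpha_1,\alpha_2$ tending to zero as $v',v''\to v$. Exchanging $v'$ and $v''$ if necessary, assume $t\ge0$. Apply \eqref{eq:strata} and \eqref{eq:totals} with $v'$ in place of $v$; a single $\epsilon$ works for all $v'$ near $v$. If $t=0$, both subgroups are correct, and propriety in both directions gives $y(v')=y(v'')$. If $t>0$, strict propriety gives $y(v'')<y(v')$. Since $t=0$ exactly when $v'-v''\in L_c$, the claim follows.

\paragraph{Step 3: the planes share a line.}
Let $(v,T)$ bracket three distinct levels $c_1,c_2,c_3$. A continuous real function on a disc is not injective. So there are distinct points $v',v''\in v+L_{c_1}$, arbitrarily close to $v$, with $x(v')=x(v'')$. By \eqref{eq:local} at $c_1$, we have $y(v')=y(v'')$. By \eqref{eq:local} at $c_2$ and $c_3$, the nonzero vector $v'-v''$ lies in all three planes. Distinct levels have distinct planes by \eqref{eq:chord}. Fixing $c_1,c_2$ and varying $c_3$, we conclude that all the planes contain a common nonzero vector $\nu$.

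One of the planes is $\{M_1=M_0\}$, because $g$ is constant on the diagonal. So we may write $\nu=(b,-a,-a)$. If $a+bm=0$ for some $m\in I$, then $\nu=b(1,m,m)$, and $(m,m)$ would belong to every level set. This is impossible. After changing the sign of $\nu$ if necessary, $a+bm>0$ on $I$.

The linear forms that vanish on $\nu$ are spanned by $M_1-M_0$ and $aP+bM_0$, and the latter is positive on $\mathcal C$. Each $L_c$ therefore has an equation $M_1-M_0=\theta_c(aP+bM_0)$. By \eqref{eq:chord}, $g$ has the same level sets as $(m_1-m_0)/(a+bm_0)$. Both are continuous and strictly increasing in $m_1$, so the function linking them is locally, and hence globally, strictly increasing. This proves (a).

\paragraph{Step 4: proof of (b).}
Let $g(v)>g(T-v)$. Choose two distinct levels $c,c'$ bracketed by $(v,T)$, and $u\in\mathcal C$ with $g(u)=c$. For small $r_0>0$, monotonicity gives $x(v-r_0u)<x(v)<x(v+r_0u)$. By continuity, for each small $t$ there is $r\in(-r_0,r_0)$ with
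\[
x(v+t\nu+ru)=x(v).
\]
Since $t\nu+ru\in L_c$, \eqref{eq:local} at $c$ shows that the values of $y$ agree as well. Then \eqref{eq:local} at $c'$ gives $t\nu+ru\in L_{c'}$, which forces $r=0$.

Thus $x$ and $y$ are locally constant in the direction $\nu$. The set $\{v\in\mathcal C:T-v\in\mathcal C\}$ is convex, and moving along $\nu$ changes neither $g(v)$ nor $g(T-v)$. So $x$ and $y$ are constant on the whole segment through $v$ in the direction $\nu$, which is (b). \qed

\section{Appendix: Proof of Theorem \ref{thm:est}}\label{app:est}

Condition on the training sample. Direct calculation gives
\[
\E(\widehat\Gamma_r\mid Z)-\mu_r=(\widehat\mu_r-\mu_r)(\widehat\pi_r-\pi_r)/\widehat\pi_r,
\]
whose $L_1$ norm is $O(e_\mu e_\pi)$. Assumption \ref{as:est}(c) also gives $\|\widehat\Gamma_r\|_{P,2}+\|\Gamma_r\|_{P,2}=O(1)$ and $\|\widehat\Gamma_r-\Gamma_r\|_{P,2}=O(e_\mu+e_\pi)$.

Divided by $n(n-1)$, the numerator of $\widehat\Theta(s)$ is a $U$-statistic of order two with mean $\bar\mu_0\bar\mu_1\Theta(s)+O(e_\mu e_\pi)$. The variance of such a statistic is at most $2/n$ times the second moment of its kernel, which is bounded here because the two arguments are independent. The two averages in the denominator likewise have bias $O(e_\mu e_\pi)$ and variance $O(1/n)$. This gives the first claim when $e_\mu e_\pi$ is small enough to keep the denominator away from zero, in particular whenever $e_\mu e_\pi=o_P(1)$, which is the only case in which we assert that bound.

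Replacing $\widehat\Gamma_r$ by $\Gamma_r$ changes the kernel by $O(e_\mu+e_\pi)$ in $L_2$. By the same bounds, it changes each of the three averages by
\[
O_P\{e_\mu e_\pi+n^{-1/2}(e_\mu+e_\pi)\}=o_P(n^{-1/2}).
\]
A centered $U$-statistic with a fixed square-integrable kernel differs from its linear projection by $o_P(n^{-1/2})$ \cite[Theorem 12.3]{vdv}. Here the projection is the sample average of
\[
\bar\mu_0\Gamma_1[2F_0\{s(Z)\}-1]+\bar\mu_1\Gamma_0[1-2F_1\{s(Z)\}]-2\bar\mu_0\bar\mu_1\Theta(s).
\]
The delta method for the ratio now gives $\psi$. \qed

\end{document}
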